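\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\pot}{\mathcal{U}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newenvironment{remarks}{\par\medskip\noindent\textbf{Remarks.}\begin{itemize}}{\end{itemize}}

\title{The possible limiting spectra of finite-rank multiplicative perturbations of bounded rotationally invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vb A$ be a large rotationally invariant non-Hermitian matrix of bounded norm, converging in $*$-moments, and let $\vb T$ be normal of fixed rank $k$, with fixed nonzero eigenvalues. We show that the limiting spectral distribution $\rho_k$ of $\vb A(\vb I+\vb T)$, when it exists, depends on $\vb T$ only through $k$. We then determine exactly which sequences $(\rho_k)_{k\ge0}$ occur: their logarithmic potentials must be nondecreasing and concave in $k$, and lie below the potential of the Brown measure. Every such sequence is realized, even when the eigenvalues and the limiting $*$-moments of $\vb A$ are prescribed. In particular, a single spike can turn almost all eigenvalues into outliers while the outlier equation of Bousseyroux and Potters has no solution. For a Haar-rotated bounded matrix with no outliers of its own, we also give a necessary and sufficient condition for that equation to hold in the unbounded component of the complement of the limiting spectrum.
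\end{abstract}

The theory of spiked random matrices rests on a simple picture: a perturbation of fixed rank leaves the bulk of the spectrum in place and detaches a few eigenvalues from it. For Hermitian matrices the first half of this picture follows from Cauchy interlacing. The second half is the Baik--Ben Arous--P\'ech\'e transition~\cite{BBP} and its extensions to invariant models~\cite{BN,BBCF}.

In the non-Hermitian setting, outliers of bi-invariant matrices were studied by Benaych-Georges and Rochet~\cite{BR}. Bousseyroux and Potters~\cite{BP} recently considered $\vb A(\vb I+\vb T)$ for a general rotationally invariant\footnote{That is, the law of $\vb A$ is unchanged by conjugation with any fixed unitary matrix.} $\vb A$ and a normal $\vb T$ of finite rank, after treating the additive model in~\cite{BPadd}. They find that the outliers created by an eigenvalue $s\ne-1$ of $\vb T$ solve
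\begin{equation}\label{eq:outlier}
\ft_{\vb A}(z)=1/s,\qquad \ft_{\vb A}(z)=z\g_{\vb A}(z)-1,
\end{equation}
where $\g_{\vb A}$ is the limiting Stieltjes transform. They also observe that $s=-1$ amounts to deleting a row and a column of $\vb A$.

Nothing like interlacing is available here. At fixed size, and without a bound on the norm, the spectra of nested principal submatrices are arbitrary~\cite{KW,PS}. Among bounded matrices, the standard warning is the Jordan block, whose eigenvalues jump to a circle under suitable perturbations of small rank~\cite{DH}. Much is known about small random perturbations of full rank~\cite{Sn,GWZ,BPZ}, and the minors of matrices with independent entries are studied in~\cite{CEK}. The closest inverse result we know is due to Pal and Yakubovich~\cite{PY}: finitely many pseudospectra of a nilpotent matrix can have essentially arbitrary nested shapes. These works do not describe which limiting spectra a randomly oriented perturbation of fixed rank can produce.

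This paper gives that description, and thereby shows how far the framework of~\cite{BP} can be extended among bounded matrices. Interlacing is replaced by concavity of the logarithmic potential as a function of the rank. The main part of the work is a construction showing that, apart from monotonicity and the bound given by the Brown measure, there is no other constraint. We then identify the exact hypothesis under which Eq.~\eqref{eq:outlier} locates the outliers in the outer region.

\section{General setting and main results}

Matrices are of size $N\times N$ unless stated otherwise, and limits are taken as $N\to\infty$. We write $\tau_N=\frac1N\Tr$. For a matrix $\vb B$, we denote by $\mu_{\vb B}$ its empirical spectral distribution, by $\sigma_1(\vb B)\ge\sigma_2(\vb B)\ge\cdots$ its singular values, and by $\vb G_{\vb B}(z)=(z\vb I-\vb B)^{-1}$ its resolvent. Bounds on operator norms are deterministic. The letter $\vb U$ denotes a Haar unitary matrix. A \emph{perturbation of rank $k\ge0$} is a matrix
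\begin{equation}
\vb T=\sum_{j=1}^k s_j\,u_ju_j^*,
\end{equation}
where the $u_j$ are deterministic and orthonormal, and $k$ and $s_1,\dots,s_k\in\C\setminus\{0\}$ do not depend on $N$. We set $\vb M=\vb A(\vb I+\vb T)$. As in~\cite{BP}, an outlier is an eigenvalue outside the support of the limiting spectral distribution $\rho_{\vb A}$ of $\vb A$.

The potential of a compactly supported probability measure is $\pot_\mu(z)=\int\log|z-w|\,d\mu(w)$. We say that $\vb A$ converges in $*$-moments to an element $b$ of a tracial von Neumann algebra if $\tau_N$ of each word in $\vb A,\vb A^*$ converges to the trace $\tau$ of the same word in $b,b^*$. The Brown measure $\beta$ of $b$ is defined by $\pot_\beta(z)=\tau(\log|z-b|)$, see~\cite{Br}. For random matrices, convergence of moments and weak convergence of spectral distributions are understood in probability, with deterministic limits.

We now state the results. The proofs are in the appendix.

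\begin{result}\label{res1}
The possible limits $\rho_k$ of $\mu_{\vb M}$ are characterized by the inequalities
\begin{equation}\label{eq:main}
\pot_{\rho_0}\le \pot_{\rho_1}\le\pot_{\rho_2}\le\cdots\le\pot_\beta,
\qquad
\pot_{\rho_{k-1}}+\pot_{\rho_{k+1}}\le2\,\pot_{\rho_k}\quad(k\ge1)
\end{equation}
on $\C$, in the following sense.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Constraints.}
Let $\vb A$ be rotationally invariant, with $\|\vb A\|\le1+o(1)$, and converge in $*$-moments to $b$. Suppose that, for each $k\ge0$, $\mu_{\vb M}\to\rho_k$ for one perturbation of rank $k$. Then $\mu_{\vb M}\to\rho_k$ for every perturbation of rank $k$. The $\rho_k$ are carried by the closed unit disk and satisfy~\eqref{eq:main}.

\item[\textbf{(ii)}] \textbf{Realization.}
Let $b$ be any limit in $*$-moments of $N\times N$ contractions. Let $(\rho_k)_{k\ge0}$ be any probability measures on the closed unit disk satisfying~\eqref{eq:main}. For each $N$, let $\lambda_1,\dots,\lambda_N$ be points of this disk, with empirical measure tending to $\rho_0$. Then there are deterministic matrices $\vb A_0$ such that $\vb A=\vb U\vb A_0\vb U^*$ has the following properties:
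\begin{itemize}
\item its eigenvalues are exactly $\lambda_1,\dots,\lambda_N$;
\item $\|\vb A\|\le1+o(1)$, and $\vb A$ converges in $*$-moments to $b$;
\item $\mu_{\vb M}\to\rho_k$ for every $k$ and every perturbation of rank $k$.
\end{itemize}
\end{enumerate}
\end{result}

\begin{remarks}
\item Take $s_1=\dots=s_k=-1$. Apart from $k$ zeros, the eigenvalues of $\vb M$ are distributed as those of an $(N-k)\times(N-k)$ principal submatrix of $\vb A$. Thus~\eqref{eq:main} is also the complete list of relations between the limiting spectra of these submatrices.

\item Let $b$ be the limit of Ginibre matrices, scaled to have norm $1$, so that $\beta$ is uniform on $\{|z|\le1/2\}$. Take all $\lambda_i=0$ and $\rho_k=\beta$ for $k\ge1$. Then $\vb A$ is nilpotent and $\ft_{\vb A}\equiv0$, so Eq.~\eqref{eq:outlier} has no solution. Yet every perturbation of rank one creates $N-o(N)$ outliers, which follow the circular law. With the same $b$ and $\lambda_i$, one can instead take $\rho_k=2^{-k}\delta_0+(1-2^{-k})\beta$, and each rank then has its own limit.

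\item Let $\rho_0$ be uniform on $\{|z|=1/2\}$, with the $\lambda_i$ on this circle. Let $b$ be normal with $\beta$ uniform on the unit disk, and let $\rho_k=\beta$ for $k\ge1$. Condition~\eqref{eq:main} holds because $(|z|^2-1)/2\ge\log\max(|z|,1/2)$. The hole $\{|z|<1/2\}$, where $\g_{\vb A}\equiv0$, then receives $N/4+o(N)$ outliers for every $s\neq0$. In the regime of~\cite{BP}, only $s=-1$ reaches such a hole.

\item Concavity is a real restriction. One cannot have $\rho_0=\delta_0$ with $\rho_1,\rho_2$ uniform on centered circles of radii $0<r_1<r_2$. The potentials are ordered, but concavity fails at $|z|=r_1$. Concavity also shows that if $\rho_{k+1}=\rho_k$, then $\rho_j=\rho_k$ for all $j\ge k$.

\item The inequality $\pot_{\rho_0}\le\pot_\beta$ is classical, see~\cite[Lemma 2]{Sn}. If $\rho_0=\beta$, then (i) shows that no perturbation of finite rank moves the bulk. For every other admissible pair $(\rho_0,b)$, (ii) gives a matrix whose bulk is moved by a single spike.
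\end{remarks}

The reason only the rank matters is that a perturbation of rank $k$ erases the $k$ smallest singular values of $z\vb I-\vb A$ from the determinant. Define
\begin{equation}\label{eq:V}
V_{k,\vb A}(z)=\frac1N\sum_{i=1}^{N-k}\log\sigma_i(z\vb I-\vb A)
=\pot_{\mu_{\vb A}}(z)+\frac1N\sum_{j=1}^k\log\sigma_j(\vb G_{\vb A}(z)).
\end{equation}

\begin{result}\label{res2}
Let $\vb A$ be rotationally invariant with $\|\vb A\|\le\kappa$, and let $\vb T$ be a perturbation of rank $k$, with $1\le k<N$. For every $R>0$,
\begin{equation}\label{eq:rank}
\E\int_{|z|\le R}\bigl|\pot_{\mu_{\vb M}}(z)-V_{k,\vb A}(z)\bigr|\,d^2z\le c\,\frac{\log N}{N},
\end{equation}
where $c$ depends only on $k,s_1,\dots,s_k,\kappa,R$. Already for $k=1$, the order $(\log N)/N$ cannot be improved, even if $V_{k,\vb A}$ is replaced by any other function that does not depend on the $s_j$.
\end{result}

\begin{remarks}
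\item For small Gaussian noise of full rank, deterministic equivalents obtained by discarding small singular values appear in~\cite{BPZ}. In~\eqref{eq:rank} the number discarded is exactly the rank, and nothing is assumed about them.

\item The patterns of Result~\ref{res1} persist at smaller scales when $\rho_{\vb A}$ is the Brown measure. Take the matrix $\vb A_0$ of (ii) in size $m$, where $\log N\ll m\ll N$, with eigenvalues in $\supp\rho_0$. Add a diagonal block of size $N-m$ whose entries lie in $\supp\rho_0$ and have limiting distribution $\rho_0$, and rotate the direct sum. The resulting $\vb A$ converges to a normal operator with law $\rho_0$. Away from $\supp\rho_0$ we have $\log\sigma_j(\vb G_{\vb A})=\log\sigma_j(\vb G_{\vb A_0})+O(1)$ for $j\le k$. Applying~\eqref{eq:rank} in sizes $N$ and $m$ gives $\frac Nm\int\varphi\,d\mu_{\vb M}\to\int\varphi\,d\rho_k$ for every smooth $\varphi$ with compact support disjoint from $\supp\rho_0$.
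\end{remarks}

Some control of the resolvent is therefore needed for Eq.~\eqref{eq:outlier}. To state the exact condition, let $\vb A=\vb U\vb A_0\vb U^*$, with $\vb A_0$ deterministic and $\|\vb A_0\|\le\kappa$. Assume that $\mu_{\vb A}\to\rho_{\vb A}$ and that all eigenvalues of $\vb A$ lie within $o(1)$ of $\supp\rho_{\vb A}$. Let $\mathcal D$ be the unbounded component of $\C\setminus\supp\rho_{\vb A}$, and put
\begin{equation}
\g_N=\tau_N(\vb G_{\vb A}),\qquad \ft_N=z\g_N-1,\qquad h_N=\tau_N(\vb G_{\vb A}\vb G_{\vb A}^*).
\end{equation}
Then $\ft_N\to\ft_{\vb A}$ locally uniformly on $\mathcal D$. The function $\Psi=\prod_j(1-s_j\ft_{\vb A})$ tends to $1$ at infinity, so its zeros in $\mathcal D$ are isolated. We say that $\vb T$ \emph{obeys the outlier equation} if the following holds for every open set $O$ with compact closure in $\mathcal D$ and no zero of $\Psi$ on its boundary: with probability tending to one, $\vb M$ has as many eigenvalues in $O$ as $\Psi$ has zeros, counted with multiplicity.

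\begin{result}\label{res3}
Under the assumptions of the preceding paragraph, the following are equivalent.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Resolvent bound.} $h_N/N\to0$ locally uniformly on $\mathcal D$.
\item[\textbf{(ii)}] \textbf{All perturbations.} Every perturbation of finite rank obeys the outlier equation.
\item[\textbf{(iii)}] \textbf{One spike.} Some perturbation of rank one obeys the outlier equation.
\end{enumerate}
\end{result}

\begin{remarks}
\item The overlap and variance formulas of~\cite{BP} involve $h_{\vb A}=\lim h_N$, and so presuppose that it is finite. Result~\ref{res3} confirms their outlier locations in $\mathcal D$ when $h_N$ is locally bounded, and extends them exactly up to $h_N=o(N)$. It makes no claim about overlaps or fluctuations. In Result~\ref{res1}(ii), $h_N$ is exponentially large, in measure, on $\{\pot_{\rho_1}>\pot_{\rho_0}\}$.

\item Let $\vb A_0$ be the direct sum of a diagonal matrix with equally spaced entries in $[-1,1]$ and a nilpotent Jordan block of size $\ell=o(N)$. The block contributes $\sum_{j=1}^{\ell}(\ell+1-j)|z|^{-2j}$ to $Nh_N$. Since $\mathcal D$ contains points arbitrarily close to $0$, the outlier equation holds if and only if $\ell=o(\log N)$.
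\end{remarks}

\appendix
\section{Proofs}

We use three standard facts from potential theory~\cite{Ra,ST}, for probability measures carried by a fixed disk.
\begin{enumerate}
\item[(P1)] Weak convergence $\mu_N\to\mu$ implies $\pot_{\mu_N}\to\pot_\mu$ in $L^1_{\rm loc}$, hence locally in measure. By weak compactness, the three modes of convergence are equivalent. The same then holds for convergence in probability.
\item[(P2)] If $\mu_N\to\mu$ and $z_N\to z$, then $\limsup\pot_{\mu_N}(z_N)\le\pot_\mu(z)$.
\item[(P3)] An inequality between two subharmonic functions that holds almost everywhere holds everywhere.
\end{enumerate}
The first two subsections prove Result~\ref{res1}. They use Result~\ref{res2}, whose proof in Section~\ref{sec:rank} is independent of them.

\subsection{Proof of (i)}

By~\eqref{eq:rank} and (P1), $V_{k,\vb A}\to\pot_{\rho_k}$ in $L^1_{\rm loc}$, in probability. Applying~\eqref{eq:rank} again gives $\mu_{\vb M}\to\rho_k$ for every perturbation of rank $k$.

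Pass to a subsequence along which, almost surely, all $*$-moments converge and all $V_{k,\vb A}$ converge almost everywhere. The increments
\[
V_{k,\vb A}(z)-V_{k-1,\vb A}(z)=\frac1N\log\sigma_k(\vb G_{\vb A}(z))
\]
are nonincreasing in $k$. For large $N$ they are at least $-\frac1N\log(|z|+2)$. This gives concavity and monotonicity almost everywhere. For $|z|>1$ the increments tend to zero, so $\pot_{\rho_k}=\pot_{\rho_0}$ is harmonic there and $\rho_k$ is carried by the closed unit disk. Finally, for $0<\eta<1$,
\[
V_{k,\vb A}(z)\le\tfrac12\tau_N\log\bigl(|z\vb I-\vb A|^2+\eta^2\bigr)+\frac kN\log\frac1\eta .
\]
Letting $N\to\infty$ and then $\eta\to0$ gives $\pot_{\rho_k}\le\pot_\beta$ almost everywhere. We conclude by (P3).

\subsection{Proof of (ii)}

By~\eqref{eq:rank} and (P1), it suffices to find deterministic matrices $\vb A_0$ with the required eigenvalues, norm and $*$-moments, such that
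\begin{equation}\label{eq:goal}
V_{k,\vb A_0}\to\pot_{\rho_k}\quad\text{locally in measure, for every }k.
\end{equation}
We start from a well-conditioned model of $b$. A correction of finite rank and subexponential norm gives it the right eigenvalues and the right small singular values. A similarity then restores the bound on the norm.

\paragraph{Step 1: truncation and smoothing.}
Fix $n\ge1$ and put $\varepsilon=1/n$. Until Step 6, all error terms may depend on $n$. Let $\chi$ be the uniform probability measure on $\{|w|\le\varepsilon\}$, and define
\[
\nu_k=\Bigl(1-\frac kn\Bigr)\rho_k+\frac kn\beta\quad(0\le k\le n),
\qquad P_0=\pot_{\rho_0},\qquad P_k=\pot_{\nu_k*\chi}\quad(1\le k\le n).
\]
Almost everywhere, $\pot_\beta-\pot_{\nu_k}=(1-k/n)(\pot_\beta-\pot_{\rho_k})$ is a product of two nonnegative, nonincreasing, convex sequences in $k$. It is therefore nonincreasing and convex. Convolving with $\chi$ and using $\pot_{\rho_0}\le\pot_{\rho_0*\chi}$, we get
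\begin{equation}\label{eq:P}
P_0\le P_1\le\dots\le P_n,\qquad P_{k-1}+P_{k+1}\le2P_k\quad(1\le k<n)
\end{equation}
everywhere. The functions $P_1,\dots,P_n$ are continuous.

\paragraph{Step 2: well-separated points.}
We use a theorem of \'Sniady~\cite[Theorem 7]{Sn}: if deterministic matrices converge in $*$-moments to $b$, they can be modified by $o(1)$ in operator norm so that their spectral distributions converge to $\beta$. It provides $d\times d$ matrices $\vb B_d$ converging to $b$ as $d\to\infty$, with $\|\vb B_d\|\le1+o(1)$ and $\mu_{\vb B_d}\to\beta=\nu_n$. Call their eigenvalues $\zeta_{n,1},\dots,\zeta_{n,d}$. For $1\le k<n$, choose $\zeta_{k,1},\dots,\zeta_{k,d}$ in the closed unit disk, with empirical measure tending to $\nu_k$.

Let $\Lambda_m=(\varepsilon/m)(\mathbb Z+i\mathbb Z)$ and $W_m=\Lambda_m\cap\{|w|\le\varepsilon\}$. Then $|W_m|\ge m^2$ and $|W_m|\sim\pi m^2$. In any bounded set, the points within $m^{-2}$ of $\Lambda_m$ have area $O(m^{-2})$. By Borel--Cantelli, we can move each $\zeta_{k,i}$ by less than $1/d$ so that all their pairwise differences are at distance at least $m^{-2}$ from $\Lambda_m$, for all $m$ beyond some $m_d\ge n$. For $k=n$ we make this move on the diagonal of a Schur form of $\vb B_d$. The eigenvalues of $\vb B_d$ are now distinct, so it is diagonalized by some matrix $\vb E_d$.

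Given $N$ and $d$, let $m$ be the largest integer with $N':=d|W_m|\le N$. Let $d=d_N\to\infty$ so slowly that $d\le\sqrt N$, $m\ge m_d$ and $\|\vb E_d^{\pm1}\|\le N$. Then $N'/N\to1$. For $1\le k\le n$, put
\[
Z_k=\{\zeta_{k,i}+w:\ i\le d,\ w\in W_m\},\qquad p_k(z)=\prod_{x\in Z_k}(z-x),
\]
and let $p_0(z)=\prod_{i\le N'}(z-\lambda_i)$. The $nN'$ points of $Z_1,\dots,Z_n$ are at mutual distance at least $m^{-2}\ge1/N$, and have modulus at most $1+\varepsilon+o(1)$. The empirical measure of $Z_k$ tends to $\nu_k*\chi$.

We claim that
\begin{equation}\label{eq:der}
\frac1N\log|p_k'(x)|\ge P_k(x)-o(1)\qquad\text{uniformly in }x\in Z_k.
\end{equation}
Indeed, for $0<\delta<1$,
\[
\frac1{N'}\log|p_k'(x)|\ge\frac1{N'}\sum_{y\in Z_k}\log\max(|x-y|,\delta)
+\frac1{N'}\sum_{\substack{y\in Z_k\\0<|x-y|<\delta}}\log|x-y|.
\]
The first term converges, uniformly on bounded sets, to a function that is at least $P_k(x)$. For the second, consider each of the $d$ translates of $W_m$ that make up $Z_k$. It has $O(1)$ points at distance less than $\varepsilon/m$ from $x$, each contributing at least $-\log N$. For $j\ge1$, it has $O(j)$ points at distance between $j\varepsilon/m$ and $(j+1)\varepsilon/m$. The second term is thus at least $-O(m^{-2}\log N)-O(\delta^2\log(e/\delta))$. Letting $N\to\infty$ and then $\delta\to0$ proves~\eqref{eq:der}.

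On the other hand, (P2), \eqref{eq:P} and the continuity of $P_1,\dots,P_n$ give
\[
|p_{k-1}p_{k+1}|\le e^{N(2P_k+o(1))}\quad(1\le k<n),\qquad |p_{n-1}|\le e^{N(P_n+o(1))},
\]
uniformly on $\{|z|\le3\}$. Together with~\eqref{eq:der}, this yields
\begin{equation}\label{eq:key}
\max_{x\in Z_k}\left|\frac{p_{k-1}(x)p_{k+1}(x)}{p_k'(x)^2}\right|\le e^{o(N)}\quad(1\le k<n),
\qquad
\max_{x\in Z_n}\left|\frac{p_{n-1}(x)}{p_n'(x)}\right|\le e^{o(N)}.
\end{equation}

\paragraph{Step 3: a rational matrix with prescribed singular values.}
Put $f_k=p_{k-1}/p_k$. For $x\in Z_k$, let $r_x=p_{k-1}(x)/p_k'(x)$ be the residue of $f_k$ at $x$. If $k<n$, also choose $a_x$ with
\[
a_x^2=-\frac{p_{k-1}(x)p_{k+1}(x)}{p_k'(x)^2}.
\]
Quotients of this form are familiar from the Gelfand--Tsetlin formulas for nested submatrices (compare~\cite{KW,PS}). Define rational vectors $v_k(z)\in\C^k$ and $k\times k$ matrices $\vb F_k(z)$ by $v_1=1$, $\vb F_1=f_1$ and
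\begin{equation}\label{eq:rec}
v_{k+1}(z)=\begin{pmatrix}\displaystyle\sum_{x\in Z_k}\frac{a_xv_k(x)}{z-x}\\[3mm]1\end{pmatrix},
\qquad
\vb F_{k+1}=\begin{pmatrix}\vb F_k&0\\0&0\end{pmatrix}+f_{k+1}\,v_{k+1}v_{k+1}^T .
\end{equation}
We show by induction that
\begin{equation}\label{eq:poles}
\vb F_k(z)=\vb I_k+\sum_{x\in Z_k}\frac{r_x\,v_k(x)v_k(x)^T}{z-x}.
\end{equation}
For $k=1$ this is the partial fraction expansion of $f_1$. Assume it for $k$. At $x\in Z_k$, the function $f_{k+1}$ has a simple zero, with derivative $p_k'(x)/p_{k+1}(x)$. Hence $f_{k+1}v_{k+1}v_{k+1}^T$ has at most a simple pole at $x$, confined to the upper left block, with residue
\[
\frac{p_k'(x)}{p_{k+1}(x)}\,a_x^2\,v_k(x)v_k(x)^T=-r_x\,v_k(x)v_k(x)^T .
\]
This cancels the pole of $\vb F_k$. The remaining poles of $\vb F_{k+1}$ are simple, lie in $Z_{k+1}$ and have the stated residues. Since $\vb F_{k+1}(\infty)=\vb I_{k+1}$, the induction is complete.

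By~\eqref{eq:key}, $|a_x|\le e^{o(N)}$; this is where concavity is essential. The separation of the points and~\eqref{eq:rec} then give $\max_{x\in Z_k}\|v_k(x)\|\le e^{o(N)}$ for all $k\le n$. Moreover,
\begin{equation}\label{eq:LDL}
\vb F:=\vb F_n=\vb L\,\diag(f_1,\dots,f_n)\,\vb L^T,
\end{equation}
where $\vb L(z)$ is the unit upper triangular matrix whose $k$th column is $v_k(z)$, completed by zeros.

Let $\mathcal E_N$ be the set of points at distance less than $1/N$ from some $Z_k$ or some $\lambda_i$. Its area is $O(1/N)$. Outside $\mathcal E_N$ we have $\|\vb L\|\le e^{o(N)}$ uniformly, and so $\|\vb L^{-1}\|\le\|\vb L\|^{n-1}\le e^{o(N)}$. There, up to factors $e^{o(N)}$, the singular values of $\vb F^{-1}$ are the numbers $|f_j|^{-1}$ arranged in decreasing order. By (P1), $\frac1N\log|f_j|^{-1}\to P_j-P_{j-1}$ locally in measure, and by~\eqref{eq:P} these limits are nonincreasing in $j$. Therefore
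\begin{equation}\label{eq:Fsing}
\frac1N\log\sigma_j(\vb F^{-1})\to P_j-P_{j-1}\ge0\quad\text{locally in measure},\qquad1\le j\le n.
\end{equation}

\paragraph{Step 4: the correction of finite rank.}
Set
\[
\vb B=\bigoplus_{w\in W_m}(\vb B_d+w\vb I_d)\ \oplus\ \diag(\lambda_{N'+1},\dots,\lambda_N).
\]
Then $\|\vb B\|\le1+\varepsilon+o(1)$, and $\|\vb G_{\vb B}\|\le N^3$ outside $\mathcal E_N$. Each $*$-moment of $\vb B$ is within $c\varepsilon+o(1)$ of the corresponding moment of $b$, where $c$ depends only on the word.

The upper $N'\times N'$ block of $\vb B$ equals $\vb E\diag(x)_{x\in Z_n}\vb E^{-1}$, with $\|\vb E^{\pm1}\|\le N$. Let $\vb X_0$ have rows $v_n(x)^T$ and let $\vb Y_0$ have columns $r_xv_n(x)$, for $x\in Z_n$. Complete $\vb E\vb X_0$ and $\vb Y_0\vb E^{-1}$ by zeros to an $N\times n$ matrix $\vb X$ and an $n\times N$ matrix $\vb Y$. By~\eqref{eq:key} and~\eqref{eq:poles},
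\[
\|\vb X\|,\|\vb Y\|\le e^{o(N)},\qquad \vb F=\vb I_n+\vb Y\vb G_{\vb B}\vb X .
\]
Define $\vb A_1=\vb B-\vb X\vb Y$. Since $\det\vb F=p_0/p_n$ by~\eqref{eq:LDL},
\[
\det(z\vb I-\vb A_1)=\det(z\vb I-\vb B)\det\vb F(z)=\prod_{i=1}^N(z-\lambda_i),
\]
so $\vb A_1$ has the prescribed eigenvalues. The Woodbury identities
\begin{equation}\label{eq:wood}
\vb G_{\vb A_1}=\vb G_{\vb B}-\vb G_{\vb B}\vb X\vb F^{-1}\vb Y\vb G_{\vb B},
\qquad
\vb F^{-1}=\vb I_n-\vb Y\vb G_{\vb A_1}\vb X
\end{equation}
show that $\log^+\sigma_j(\vb G_{\vb A_1})=\log^+\sigma_j(\vb F^{-1})+o(N)$ outside $\mathcal E_N$, for $j\le n$. With~\eqref{eq:Fsing}, we obtain
\begin{equation}\label{eq:A1sing}
\frac1N\log^+\sigma_j(\vb G_{\vb A_1})\to P_j-P_{j-1}\quad\text{locally in measure},\qquad1\le j\le n.
\end{equation}

\paragraph{Step 5: restoring the norm.}
Put $r=1+2\varepsilon$ and $R=1+3\varepsilon$. The function $P_j-P_{j-1}$ is nonnegative and harmonic on $\{|z|>1+\varepsilon\}\cup\{\infty\}$, and vanishes at infinity. By the minimum principle it vanishes on this whole region. Hence $\frac1N\log|f_j|\to0$ uniformly on the circle $|z|=r$. By~\eqref{eq:LDL} and~\eqref{eq:wood}, $\|\vb G_{\vb A_1}\|\le e^{o(N)}$ on this circle. Cauchy's formula gives a sequence $\omega=\omega_N\to0$, which we may take at least $1/N$, such that
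\[
\|\vb A_1^j\|\le e^{\omega N}r^j\qquad\text{for all }j\ge0.
\]

We use a variant of Rota's similarity~\cite{Ro}, chosen to be close to the identity outside a subspace of dimension $o(N)$. Let $\vb Q$ be the positive part of $\vb A_1^*\vb A_1-R^2\vb I$. For large $N$ we have $\sigma_{n+1}(\vb A_1)\le\|\vb B\|<R$, so $\vb Q$ has rank at most $n$. Define
\begin{equation}\label{eq:H}
\vb H=\vb I+\sum_{j\ge0}R^{-2j-2}(\vb A_1^*)^j\vb Q\vb A_1^j,
\qquad
\vb A_0=\vb H^{1/2}\vb A_1\vb H^{-1/2}.
\end{equation}
Then $\vb H\ge\vb I$, $\|\vb H\|=O(e^{4\omega N})$, and
\[
\vb A_1^*\vb H\vb A_1=\vb A_1^*\vb A_1-\vb Q+R^2(\vb H-\vb I)\le R^2\vb H .
\]
Thus $\|\vb A_0\|\le R$. The similarity preserves the eigenvalues, and changes each singular value of the resolvent by a factor $e^{o(N)}$. Also $\sigma_j(\vb G_{\vb A_0}(z))\ge(|z|+R)^{-1}$. So~\eqref{eq:A1sing} holds for $\vb A_0$ with $\log$ in place of $\log^+$. Summing over $j$ in~\eqref{eq:V} gives
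\begin{equation}\label{eq:VP}
V_{k,\vb A_0}\to P_k\quad\text{locally in measure},\qquad0\le k\le n.
\end{equation}

It remains to check the $*$-moments. Let $\vb H_J$ be defined as $\vb H$, with the sum restricted to $j<J:=\lceil N\sqrt\omega\,\rceil$. Since $\vb H,\vb H_J\ge\vb I$,
\[
\|\vb H^{\pm1/2}-\vb H_J^{\pm1/2}\|\le\|\vb H-\vb H_J\|=O\bigl(e^{4\omega N}(r/R)^{2J}\bigr).
\]
Therefore $\vb A_2=\vb H_J^{1/2}\vb A_1\vb H_J^{-1/2}$ satisfies $\|\vb A_0-\vb A_2\|=O(e^{7\omega N}(r/R)^{2J})\to0$. The matrices $\vb H_J^{\pm1/2}-\vb I$ have rank at most $nJ$, so $\vb A_2-\vb B$ has rank at most $2nJ+n=o(N)$. As $\vb A_0$, $\vb A_2$ and $\vb B$ have bounded norms, their $*$-moments differ by $o(1)$.

\paragraph{Step 6: conclusion.}
For each $n$ we have built matrices with the prescribed eigenvalues and, for large $N$, norm at most $1+3/n$. They satisfy~\eqref{eq:VP}, and each of their $*$-moments is within $c/n+o(1)$ of that of $b$. For fixed $k\geq1$, we have $\nu_k*\chi\to\rho_k$ as $n\to\infty$, so $P_k\to\pot_{\rho_k}$ by (P1). There are countably many conditions, and local convergence in measure is metrizable. Letting $n=n_N\to\infty$ slowly enough therefore gives~\eqref{eq:goal}, together with the bound on the norm and the convergence to $b$.

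\subsection{Proof of Result \ref{res2}}\label{sec:rank}

Write $\vb S=\diag(s_1,\dots,s_k)$ and take $\vb T=\vb S\oplus0$. For a function $\Phi$ of an $N\times N$ matrix, put $\|\Phi\|_2^2=\E|\Phi(\vb U\vb T\vb U^*)|^2$.

\begin{lemma}\label{lem}
Let $\Phi$ be a holomorphic polynomial of degree at most $k$ in the matrix entries.
\begin{enumerate}
\item[(a)] If $\|\Phi\|_2>0$, then $\E\bigl|\log|\Phi(\vb U\vb T\vb U^*)|-\log\|\Phi\|_2\bigr|\le c_k$, where $c_k$ depends only on $k$.
\item[(b)] For every invertible matrix $\gamma$,
\[
|\Phi(\gamma\vb T\gamma^{-1})|\le(k+1)\bigl(N^2\|\gamma\|\|\gamma^{-1}\|\bigr)^k\|\Phi\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Carbery--Wright inequality~\cite{CW} states that a nonzero real polynomial $p$ of degree at most $d$ in independent standard Gaussian variables satisfies $\mathbb P(|p|\le t\|p\|_{L^2})\le Cd\,t^{1/d}$ for all $t>0$, with $C$ absolute. For a complex-valued $p$, apply it to whichever of the real and imaginary parts has the larger norm, and use Chebyshev's inequality for the upper tail. This gives
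\begin{equation}\label{eq:CW}
\E\bigl|\log|p|-\log\|p\|_{L^2}\bigr|\le c(d).
\end{equation}

Let $\Gamma$ be an $N\times k$ standard complex Gaussian matrix, and let $\Gamma_j$ consist of its first $j$ columns. Put $\vb P_0=0$ and
\[
\vb P_j=\Gamma_j(\Gamma_j^*\Gamma_j)^{-1}\Gamma_j^*,\qquad
\vb T'=\sum_{j=1}^ks_j(\vb P_j-\vb P_{j-1}),\qquad
D=\prod_{j=1}^k\det(\Gamma_j^*\Gamma_j).
\]
In the QR decomposition of $\Gamma$, the isometric factor is Haar distributed and independent of the triangular factor. The matrix $\vb T'$ depends only on the former and $D$ only on the latter. So $\vb T'$ has the law of $\vb U\vb T\vb U^*$, and $\|D^k\Phi(\vb T')\|_{L^2}=\|D^k\|_{L^2}\|\Phi\|_2$. Both $D^k$ and $D^k\Phi(\vb T')$ are polynomials of degree at most $k^2(k+1)$ in the real and imaginary parts of the entries of $\Gamma$. Apply~\eqref{eq:CW} to both and subtract.

(b) The map $\gamma\mapsto\Phi(\gamma\vb T\gamma^{-1})$ is a matrix coefficient of $\pi=\bigoplus_{j=0}^k\mathrm{Ad}^{\otimes j}$. This representation has dimension at most $(k+1)N^{2k}$, and $\|\pi(\gamma)\|\le(\|\gamma\|\|\gamma^{-1}\|)^k$. Decompose it orthogonally into irreducible representations of the unitary group. By holomorphy, the decomposition is also valid for $GL_N(\C)$. Hence
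\[
\Phi(\gamma\vb T\gamma^{-1})=\sum_\alpha\Tr(\Theta_\alpha\pi_\alpha(\gamma))
\]
for some matrices $\Theta_\alpha$ and inequivalent irreducible components $\pi_\alpha$, of dimensions $d_\alpha$. Schur orthogonality gives $\|\Phi\|_2^2=\sum_\alpha\|\Theta_\alpha\|_{\rm HS}^2/d_\alpha$. By Cauchy--Schwarz,
\[
|\Phi(\gamma\vb T\gamma^{-1})|^2\le\|\Phi\|_2^2\sum_\alpha d_\alpha\|\pi_\alpha(\gamma)\|_{\rm HS}^2\le\|\Phi\|_2^2(\dim\pi)^2\|\pi(\gamma)\|^2.\qedhere
\]
\end{proof}

We now prove~\eqref{eq:rank}. Conjugate $\vb A$ by an independent Haar matrix and condition on $\vb A$. Since $V_{k,\vb A}$ is unchanged by unitary conjugation, we may assume that $\vb A$ is deterministic and upper triangular, with diagonal $\lambda_1,\dots,\lambda_N$, and that $\vb M=\vb A(\vb I+\vb U\vb T\vb U^*)$. Fix $z$ different from $0$, from all $\lambda_i$, and from $(1+s_j)\lambda_j$ for $j\le k$. Put
\[
\vb C=\vb G_{\vb A}(z)\vb A=z\vb G_{\vb A}(z)-\vb I,\qquad
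\Phi(\vb T')=\sum_{j=0}^k(-1)^j\Tr\wedge^j(\vb C\vb T'),\qquad
\Pi=\prod_{j=1}^k(1+\sigma_j(\vb C)).
\]
On matrices of rank at most $k$, we have $\Phi(\vb T')=\det(\vb I-\vb C\vb T')$. Consequently
\begin{equation}\label{eq:upper}
\det(z\vb I-\vb M)=\det(z\vb I-\vb A)\,\Phi(\vb U\vb T\vb U^*),
\qquad
\|\Phi\|_2\le\max(1,\|\vb S\|)^k\,\Pi .
\end{equation}

For a matching lower bound, we exhibit one good $\gamma$. Use blocks of sizes $k$ and $N-k$, so that $\vb C_{21}=0$. For contractions $\vb X,\vb Y$ of the appropriate sizes, let
\[
\gamma=\begin{pmatrix}\vb I&-\vb Y\\0&\vb I\end{pmatrix}\begin{pmatrix}\vb I&0\\\vb X&\vb I\end{pmatrix},
\qquad\text{so that}\qquad
\gamma\vb T\gamma^{-1}=\begin{pmatrix}\vb I-\vb Y\vb X\\\vb X\end{pmatrix}\vb S\,(\vb I\ \ \vb Y)
\]
and $\|\gamma^{\pm1}\|\le4$. With $\vb W=\vb C_{12}+\vb Y\vb C_{22}-\vb C_{11}\vb Y$ and $\vb K=\vb S^{-1}-\vb C_{11}$, we have
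\begin{equation}\label{eq:KW}
(\vb I\ \ \vb Y)\vb C=\vb C_{11}(\vb I\ \ \vb Y)+(0\ \ \vb W),
\qquad
\Phi(\gamma\vb T\gamma^{-1})=\det\vb S\,\det(\vb K-\vb W\vb X).
\end{equation}
By triangularity,
\begin{equation}\label{eq:detK}
\det(\vb S\vb K)=\prod_{j=1}^k\frac{z-(1+s_j)\lambda_j}{z-\lambda_j}\ne0,
\qquad
\|\vb C_{11}\|\le\frac{\kappa(|z|+\kappa)^{k-1}}{\prod_{j\le k}|z-\lambda_j|}.
\end{equation}

We first choose $\vb Y$. Let the columns of $\vb Z=\binom{\vb Z_1}{\vb Z_2}$ be the first $k$ left singular vectors of $\vb C$. Write $\vb Z_1=\vb O\vb P$ with $\vb O$ unitary and $0\le\vb P\le\vb I$, and take $\vb Y=\vb O\vb Z_2^*$. Then $(\vb I\ \ \vb Y)\vb Z=\vb O(\vb P+\vb I-\vb P^2)$ has all its singular values at least $1$. Restricting to the first $k$ right singular vectors of $\vb C$ shows that $\sigma_j((\vb I\ \ \vb Y)\vb C)\ge\sigma_j(\vb C)$. By~\eqref{eq:KW},
\[
\sigma_j(\vb W)\ge\sigma_j(\vb C)-2\|\vb C_{11}\|,\qquad j\le k.
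\]

Next, by polar decomposition, choose a partial isometry $\vb X$ such that $-\vb K^{-1}\vb W\vb X$ is positive semidefinite, with eigenvalues $\sigma_j(\vb K^{-1}\vb W)$. With $\theta=1+2\|\vb C_{11}\|+\|\vb K\|$, we get
\[
|\Phi(\gamma\vb T\gamma^{-1})|=|\det(\vb S\vb K)|\prod_{j=1}^k\bigl(1+\sigma_j(\vb K^{-1}\vb W)\bigr)\ge|\det(\vb S\vb K)|\,\theta^{-k}\,\Pi .
\]
Lemma~\ref{lem}(b) now gives
\begin{equation}\label{eq:lower}
\|\Phi\|_2\ge\frac{|\det(\vb S\vb K)|}{(k+1)(16N^2\theta)^k}\,\Pi .
\end{equation}

Finally, $|z|\,\sigma_j(\vb G_{\vb A})\le1+\sigma_j(\vb C)\le(|z|+2\kappa)\,\sigma_j(\vb G_{\vb A})$. Combining this with~\eqref{eq:upper}, \eqref{eq:detK}, \eqref{eq:lower} and Lemma~\ref{lem}(a), we find for $|z|\le R$ that
\[
N\,\E\bigl|\pot_{\mu_{\vb M}}(z)-V_{k,\vb A}(z)\bigr|\le c\Bigl(\log N+\sum_{w}\bigl|\log|z-w|\bigr|\Bigr),
\]
where $w$ runs over the $2k+1$ points $0$, $\lambda_j$ and $(1+s_j)\lambda_j$, with $j\le k$. Integrating in $z$ proves~\eqref{eq:rank}.

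\paragraph{Optimality.}
For a traceless matrix $\vb C_0$ and two columns $u,u'$ of $\vb U$,
\begin{equation}\label{eq:haar}
\E|u^*\vb C_0u|^2=\frac{\tau_N(\vb C_0\vb C_0^*)}{N+1},\qquad
\E|u^*\vb C_0u'|^2\le\frac{\tau_N(\vb C_0\vb C_0^*)}{N-1}.
\end{equation}
For $\vb C_0=\vb C-\ft_N\vb I$, we have $\tau_N(\vb C_0\vb C_0^*)=|z|^2(h_N-|\g_N|^2)$. Thus, in rank one, $\Phi=1-s\,u^*\vb Cu$ satisfies
\begin{equation}\label{eq:var}
\E\Phi=1-s\ft_N,\qquad
\E|\Phi-\E\Phi|^2=\frac{|sz|^2\,(h_N-|\g_N|^2)}{N+1}.
\end{equation}
Let $\vb A$ be unitary, with the $N$th roots of unity as eigenvalues, and let $1/4\le|z|\le1/2$. Then $\g_N=z^{N-1}/(z^N-1)$ is exponentially small and $4/9\le h_N\le4$. So $\|\Phi\|_2$ is of order $1$ for $s=1$, and of order $N^{-1/2}$ for $s=-1$. By Lemma~\ref{lem}(a), the two values of $\E\,\pot_{\mu_{\vb M}}(z)$ differ by $(\frac12\log N+O(1))/N$ throughout this annulus. No single function can therefore approximate both potentials with error $o((\log N)/N)$.

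\subsection{Proof of Result \ref{res3}}

As above, we take $\vb A=\vb A_0$ deterministic and let the $u_j$ be columns of $\vb U$. On any compact subset of $\mathcal D$, and for large $N$, the eigenvalues of $\vb M$ are the zeros of the holomorphic function
\[
\Phi_N(z)=\det\bigl(\delta_{ij}-s_i\,u_i^*\vb C(z)u_j\bigr)_{i,j\le k}.
\]

Assume (i). By~\eqref{eq:haar}, $u_i^*\vb Cu_j-\delta_{ij}\ft_N\to0$ in mean square, locally uniformly on $\mathcal D$. By the mean value inequality, its supremum on any compact set tends to zero in probability. So $\Phi_N\to\Psi$ locally uniformly, in probability, and Hurwitz's theorem gives (ii). Clearly (ii) implies (iii).

Assume (iii), for a spike $s$. Let $\mathcal D'$ be obtained from $\mathcal D$ by removing $0$ and the zeros of $\Psi=1-s\ft_{\vb A}$. This set is open and connected. Any compact $K\subset\mathcal D'$ is contained in a connected open set $O$, with compact closure in $\mathcal D'$, which also contains a disk $O_0\subset\{|z|>\kappa+1\}$. We have three pieces of information.
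\begin{itemize}
\item By (iii), $\Phi_N$ has no zero in $O$, with probability tending to one.
\item For large $N$, $\|\Phi_N(z)\|_2\ge|1-s\ft_N(z)|$ is bounded below on $O$. By Lemma~\ref{lem}(a), $\E\int_O\log^+(1/|\Phi_N|)\,d^2z$ is bounded.
\item On $O_0$ we have $h_N\le1$. By~\eqref{eq:var}, $\Phi_N(z)\to\Psi(z)$ in probability for each $z\in O_0$.
\end{itemize}
Fix $z_0\in O_0$ and $a>0$. Consider the zero-free holomorphic functions $f$ on $O$ with $\int_O\log^+(1/|f|)\,d^2z\le a$ and $|f(z_0)|\le a$. The harmonic functions $\log|f|$ are locally uniformly bounded below, by the mean value property. They are then locally uniformly bounded above, by Harnack's inequality.

It follows that the supremum of $|\Phi_N|$ on each compact subset of $O$ is bounded in probability. By Montel's theorem, the laws of the $\Phi_N$ are tight in the space of holomorphic functions on $O$. Every limit equals $\Psi$ on $O_0$, hence on $O$. Thus $\Phi_N\to\Psi$ uniformly on $K$, in probability.

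For any sequence $z_N\in K$, we conclude that $\Phi_N(z_N)-\E\Phi_N(z_N)\to0$ in probability. By Lemma~\ref{lem}(a), applied to this centered polynomial, its $L^2$ norm also tends to zero. By~\eqref{eq:var}, $h_N(z_N)/N\to0$. Hence $h_N/N\to0$ locally uniformly on $\mathcal D'$. Finally, $h_N$ is subharmonic away from the eigenvalues of $\vb A$, so the maximum principle extends this convergence across the isolated points of $\mathcal D\setminus\mathcal D'$. This proves (i).

\end{document}
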